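# A Telescoping Proof of Uniform Convergence for Rank-weighted Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-weighted risk scores a model by sorting its losses and weighting each one according to its position. Khim, Leqi, Prasad, and Ravikumar (2020) gave a uniform convergence theorem for such risks when the weighting function has bounded variation. Their proof constructs a family of interleaved partitions of the unit interval. In this note, we replace that construction with one telescoping sum. The resulting proof is short, allows ties in the sample, and recovers the theorem with no loss in the constants. It also makes explicit two conventions that the original argument uses, and gives a bound that remains valid without them.

## 1. Introduction

Many learning objectives treat a loss differently depending on how it compares with the other losses. Conditional value-at-risk (CVaR) averages only the largest losses (Rockafellar & Uryasev, 2000), while trimmed risks discard the extremes. Khim et al. (2020) studied these objectives together under the name *L-risks*. Their main result, Theorem 1 of that paper, bounds the estimation error uniformly over a class of predictors, for every weighting function of bounded variation.

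The difficulty is that the rank of each loss depends on the entire sample. Khim et al. replace sample ranks by population ranks, which leaves an average of independent terms. They must then control the cost of this replacement, although the weighting function may jump. To do so, they split the sample indices into residue classes and build a partition of $[0,1]$ from the sample and population ranks in each class. They then verify that each pair of ranks is adjacent in its partition, and bound the variation along each partition separately.

Related work has taken other routes to other bounds. Lee et al. (2020) use contraction to treat optimized certainty equivalents, including CVaR. Maurer et al. (2021) treat threshold weights and Lipschitz weights, and Holland & Haress (2021) study Lipschitz weights with unbounded losses. The closest result is that of Leqi et al. (2022), who bound the error of a general risk functional through the uniform error of the empirical distribution function. For L-risks, their argument multiplies that error by the *size* of the weighting function, whereas Khim et al. multiply it only by the *variation*. Their bound therefore does not imply the theorem (Example 3). We know of no earlier proof of the theorem other than the partition argument.

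**Contributions.** We keep the comparison with population ranks and remove the partitions. The observation behind this is that, for a monotone weight, shifting every rank by $k$ places changes the total weight by a telescoping sum with only $k$ surviving differences. We prove this in Section 2 and state the uniform convergence bound in Section 3. Section 4 shows by example why the original statement needs its two implicit conventions, and Section 5 completes the proof. The only outside results used are symmetrization and McDiarmid's inequality.

## 2. Background and Problem Setup

This section fixes notation and presents the two lemmas that we need, one deterministic and one probabilistic.

### 2.1. L-Risk Estimation

Let $Z, Z_1,\dots,Z_n$ be i.i.d. with law $P$. We write $Pg=\mathbb E g(Z)$ and $P_ng=\frac1n\sum_{i=1}^n g(Z_i)$. Each predictor $f$ in a class $\mathcal F$ has a loss $\ell_f(z)=\ell(f,z)\in[0,B]$. Let $F_f$ be the distribution function of $\ell_f(Z)$, let $F_{f,n}$ be its empirical counterpart, and let $\ell_{(1)}(f)\le\dots\le\ell_{(n)}(f)$ be the sorted sample losses.

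For a weighting function $w:[0,1]\to[0,\infty)$, Khim et al. (2020, Definition 2 and equation (2)) define the empirical and population L-risks as

$$
\mathcal{LR}_{w,n}(f)=\frac1n\sum_{i=1}^n w\Big(\frac in\Big)\ell_{(i)}(f),
\qquad
\mathcal{LR}_w(f)=Pg_f,
$$

where $g_f(z)=\ell_f(z)\,w\big(F_f(\ell_f(z))\big)$. As usual, we take the suprema below to be measurable.

### 2.2. Bounded Variation Weighting Functions

The total variation $V_1(w)$ is the supremum of $\sum_j|w(t_{j+1})-w(t_j)|$ over finite increasing sequences in $[0,1]$.

**Assumption 1.** *The variation $V=V_1(w)$ is finite.*

If $T(t)$ is the variation of $w$ on $[0,t]$, then $T(t)-T(s)\ge|w(t)-w(s)|$ for $s\le t$. Hence the functions $w^\pm=(T\pm w)/2$ are nondecreasing, and

$$
w=w^+-w^-,\qquad V_1(w^+)+V_1(w^-)=V. \tag{1}
$$

This is Jordan's decomposition (see Carothers, 2000).

**Stability under Rank Shifts.** The following lemma replaces the partition argument.

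**Lemma 1.** *Let $k\ge0$ be an integer. For $i=1,\dots,n$, suppose that $x_i\in[0,B]$, $u_i\in[0,1]$, and $|u_i-i/n|\le k/n$. Then*

$$
\Big|\sum_{i=1}^n x_i\big(w(u_i)-w(i/n)\big)\Big|\le kBV.
$$

*Proof.* By (1) and the triangle inequality, it suffices to treat a nondecreasing real-valued $w$. Extend it by $w(0)$ to the left of $[0,1]$ and by $w(1)$ to the right, and put $w_j=w(j/n)$ for $j\in\mathbb Z$. Monotonicity gives

$$
-B(w_i-w_{i-k})\le x_i\big(w(u_i)-w_i\big)\le B(w_{i+k}-w_i).
$$

Now sum over $i$. The differences on the right telescope:

$$
\sum_{i=1}^n(w_{i+k}-w_i)=\sum_{j=1}^k(w_{n+j}-w_j)\le kV.
$$

The same identity, with all indices lowered by $k$, handles the left. □

Lemma 1 is a discrete analogue of the classical estimate $\int|w(t+h)-w(t)|\,dt\le|h|V$. It is also a relative of Koksma's inequality (see Kuipers & Niederreiter, 1974).

### 2.3. Rademacher Complexity

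For independent uniform signs $\sigma_1,\dots,\sigma_n$, the empirical Rademacher complexity of a class $\mathcal H$ is

$$
\widehat{\mathfrak R}_n(\mathcal H)=\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ih(Z_i)\ge0.
$$

We use the same two classes as Khim et al.:

$$
\mathcal G=\{g_f:f\in\mathcal F\},\qquad
\mathcal L=\big\{\mathbf 1\{\ell_f\le t\}:f\in\mathcal F,\ t\in[0,B]\big\}.
$$

In their notation, $\mathcal G$ is $\ell(\mathcal F)\cdot w(F_{\mathcal F})$. Throughout, we fix $\delta\in(0,1)$ and set

$$
\tau=\sqrt{\frac{\log(4/\delta)}{2n}},\qquad
\varepsilon=\sup_{h\in\mathcal L}|P_nh-Ph|=\sup_{f\in\mathcal F}\sup_{t\in\mathbb R}|F_{f,n}(t)-F_f(t)|.
$$

The next lemma is the standard Rademacher bound for i.i.d. averages. We verify its constants in Appendix A.

**Lemma 2.** *If the functions in $\mathcal H$ take values in $[0,b]$, then with probability at least $1-\delta/2$,*

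$$
\sup_{h\in\mathcal H}|P_nh-Ph|\le2\widehat{\mathfrak R}_n(\mathcal H)+2b\tau.
$$

## 3. Uniform Convergence Results

We first give a bound that holds for all loss distributions and all scales. It involves the largest atom and a scale parameter:

$$
a=\sup_{f,t}\mathbb P(\ell_f(Z)=t),\qquad
\kappa=\Big(\sup_{f,z}\ell_f(z)\Big)\Big(\inf_t w(t)\Big).
$$

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$,*

$$
\sup_{f\in\mathcal F}|\mathcal{LR}_{w,n}(f)-\mathcal{LR}_w(f)|
\le2\widehat{\mathfrak R}_n(\mathcal G)+2BV\,\widehat{\mathfrak R}_n(\mathcal L)+6BV\tau+2\kappa\tau+BVa.
$$

The theorem of Khim et al. follows immediately, with an explicit value for its universal constant.

**Corollary 1** (Khim et al., 2020, Theorem 1)**.** *Suppose in addition that each $F_f$ is continuous and that $\kappa\le1$. Then for any $C\ge1/2$, with probability at least $1-\delta$,*

$$
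\sup_{f\in\mathcal F}|\mathcal{LR}_{w,n}(f)-\mathcal{LR}_w(f)|
\le2\widehat{\mathfrak R}_n(\mathcal G)+4CBV\,\widehat{\mathfrak R}_n(\mathcal L)+6BV\tau+3\tau. \tag{2}
$$

The two additional conditions are not printed in the original statement. However, the original proof uses both, and Section 4 shows that (2) is false if either is dropped.

- **Continuity.** The original proof identifies $F_{f,n}(\ell_{(i)}(f))$ with $i/n$. This presumes that there are no ties, and hence no atoms. Our proof does not need the identification. This matters even for continuous $F_f$, since a predictor chosen after seeing the data may have tied losses.
- **Scale.** The original proof applies to $\mathcal G$ a Rademacher bound for $[0,1]$-valued functions. That normalization implies $\kappa\le1$, so our condition is weaker. For CVaR and trimmed risks we have $\kappa=0$, and Corollary 1 applies for every $B$.

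## 4. Examples

The first two examples explain the last two terms of Theorem 1. The third distinguishes the theorem from bounds based on $\varepsilon$ alone.

**Example 1 (atoms).** Take one predictor with constant loss $B=1$, and let $w(t)=\mathbf 1\{t>1-\alpha\}$ for some $\alpha\in(0,1)$. Then $V=a=1$ and $\kappa=0$. The population L-risk is $1$, while the empirical L-risk tends to $\alpha$. On the other hand, $\widehat{\mathfrak R}_n(\mathcal G)=0$ and $\widehat{\mathfrak R}_n(\mathcal L)\le n^{-1/2}$, so the right side of (2) tends to zero. Thus (2) fails for every $C$. Letting $\alpha\to0$ also shows that the coefficient of $BVa$ in Theorem 1 cannot be reduced.

**Example 2 (scale).** Take $w\equiv1$ and one predictor whose loss is uniform on $[0,B]$. Then $V=0$ and $\widehat{\mathfrak R}_n(\mathcal G)=0$. Inequality (2) would place the sample mean within $3\tau$ of $B/2$ with probability at least $1-\delta$. For fixed $n$ and $\delta$, this probability tends to zero as $B\to\infty$.

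**Example 3 (size versus variation).** Take $w\equiv1$ and $Z$ uniform on $[0,1]$. Let the losses be $z\mapsto\operatorname{dist}(z,S)$, where $S$ ranges over the nonempty finite subsets of $[0,1]$. Then $a=V=0$ and $\kappa=1$. Choosing $S$ to be the sample shows that $\varepsilon=1$, so a bound proportional to $\varepsilon\sup w$ does not tend to zero.

Each $g\in\mathcal G$ has the form $g(z)=g(0)+\int_0^1g'(t)\mathbf 1\{t<z\}\,dt$, with $|g(0)|\le1$ and $|g'|\le1$. A sum of at most $n$ independent signs has mean absolute value at most $\sqrt n$, so $\widehat{\mathfrak R}_n(\mathcal G)\le2/\sqrt n$. Theorem 1 therefore gives the vanishing bound $4/\sqrt n+2\tau$.

## 5. Proofs

*Proof of Theorem 1.* Fix the sample and $f\in\mathcal F$. Put $x_i=\ell_{(i)}(f)$ and $u_i=F_f(x_i)$. With or without ties, we have $F_{f,n}(x_i-)\le i/n\le F_{f,n}(x_i)$. Consequently,

$$
\frac in-\varepsilon\le u_i\le F_f(x_i-)+a\le\frac in+\varepsilon+a.
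$$

Since $\frac1n\sum_i x_iw(u_i)=P_ng_f$, Lemma 1 with $k=\lceil n(\varepsilon+a)\rceil$ gives the deterministic inequality

$$
|\mathcal{LR}_{w,n}(f)-\mathcal{LR}_w(f)|\le|P_ng_f-Pg_f|+BV\Big(\varepsilon+a+\frac1n\Big). \tag{3}
$$

The functions in $\mathcal G$ take values in $[0,\kappa+BV]$, because $w\le\inf w+V$. Apply Lemma 2 to $\mathcal G$ and to $\mathcal L$. With probability at least $1-\delta$, both

$$
\sup_f|P_ng_f-Pg_f|\le2\widehat{\mathfrak R}_n(\mathcal G)+2(\kappa+BV)\tau
\quad\text{and}\quad
\varepsilon\le2\widehat{\mathfrak R}_n(\mathcal L)+2\tau.
$$

Substituting these into (3) and using $1/n\le2\tau$ proves the theorem. □

**Remark.** Equation (1) of Khim et al. writes the estimator with weights $w(r_i)$, where $r_i=F_{f,n}(x_i)$. This differs from their Definition 2 only when there are ties, and the same argument covers it under their conventions that $a=0$ and $\mathcal G$ is $[0,1]$-valued.

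Indeed, every jump of $F_{f,n}$ is then at most $2\varepsilon$, so the integers $nr_i-i$ lie in $[0,2n\varepsilon-1]$. By Lemma 1, the two estimators differ by at most $BV(2\varepsilon-1/n)$. Thus (3) holds for this version with last term $3BV\varepsilon$, and Lemma 2 gives (2) with $C=3/2$.

## 6. Discussion

The uniform convergence theorem for L-risks reduces to the standard Rademacher bound and one telescoping sum. The comparison with population ranks and the choice of the classes $\mathcal G$ and $\mathcal L$ are due to Khim et al. (2020). The simplification lies in the step that handles the dependence between ranks. The partition argument has to separate overlapping perturbations before it can use the definition of variation. Once the weight is monotone, the overlaps cancel in the sum and nothing needs to be separated.

Inequality (3) holds for every sample, so it does not rely on independence. It can be combined with any uniform law of large numbers for $\mathcal G$ and $\mathcal L$, including laws for dependent data.

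## References

Bartlett, P. L., Boucheron, S., and Lugosi, G. Model selection and error estimation. *Machine Learning*, 48:85–113, 2002.

Boucheron, S., Lugosi, G., and Massart, P. Concentration inequalities using the entropy method. *Annals of Probability*, 31(3):1583–1614, 2003.

Carothers, N. L. *Real Analysis*. Cambridge University Press, 2000.

Holland, M. J. and Haress, E. M. Spectral risk-based learning using unbounded losses. *arXiv:2105.04816*, 2021.

Khim, J., Leqi, L., Prasad, A., and Ravikumar, P. Uniform convergence of rank-weighted learning. In *International Conference on Machine Learning*, PMLR 119, pp. 5254–5263, 2020.

Kuipers, L. and Niederreiter, H. *Uniform Distribution of Sequences*. Wiley, 1974.

Lee, J., Park, S., and Shin, J. Learning bounds for risk-sensitive learning. In *Advances in Neural Information Processing Systems*, 2020. arXiv:2006.08138.

Leqi, L., Huang, A., Lipton, Z. C., and Azizzadenesheli, K. Supervised learning with general risk functionals. In *International Conference on Machine Learning*, 2022. arXiv:2206.13648.

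Maurer, A., Parletta, D. A., Paudice, A., and Pontil, M. Robust unsupervised learning via L-statistic minimization. In *International Conference on Machine Learning*, 2021. arXiv:2012.07399.

McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press, 1989.

Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*. MIT Press, 2012.

## A. Standard Lemmas

We use two textbook facts.

**Symmetrization** (Mohri et al., 2012, proof of Theorem 3.1). For a uniformly bounded class $\mathcal H$ and either choice of sign,

$$
\mathbb E\sup_{h\in\mathcal H}\pm(P_nh-Ph)\le2\,\mathbb E\,\widehat{\mathfrak R}_n(\mathcal H).
$$

**Bounded differences** (McDiarmid, 1989). If changing any one $Z_i$ changes $\Psi(Z_1,\dots,Z_n)$ by at most $c$, then for all $s>0$,

$$
\mathbb P(\Psi>\mathbb E\Psi+ncs)\le e^{-2ns^2}.
$$

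The way we combine them is also standard. Concentrating the deviation minus its empirical penalty appears in Bartlett et al. (2002), and the leave-one-out comparison for Rademacher averages appears in Boucheron et al. (2003).

*Proof of Lemma 2.* Fix $i$ and put $A_h=\sum_{j\ne i}\sigma_jh(Z_j)$. Since $0\le h\le b$,

$$
\sup_hA_h\le\tfrac12\sup_h\big(A_h+h(Z_i)\big)+\tfrac12\sup_h\big(A_h-h(Z_i)\big)\le\sup_hA_h+\frac b2.
$$

Averaging over the other signs shows that changing $Z_i$ changes $\widehat{\mathfrak R}_n(\mathcal H)$ by at most $b/(2n)$. Hence each of

$$
\Psi_\pm=\sup_h\big[\pm(P_nh-Ph)\big]-2\widehat{\mathfrak R}_n(\mathcal H)
$$

has bounded differences with $c=2b/n$. Each has nonpositive mean by symmetrization. Taking $s=\tau$ gives $\mathbb P(\Psi_\pm>2b\tau)\le\delta/4$, and a union bound over the two signs finishes the proof. □
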